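# How fast may an outer trust region grow? Greediness exponents beyond the Bézout bound

Claude

*Autonomous unpublished manuscript*

## Abstract

An outer trust region of radius $\Delta$ is meant to keep an Augmented Lagrangian method away from remote infeasible points with low objective values. We study how large the penalty parameter $\rho$ must be for this protection to work. We consider polynomial problems of degree at most $d$ in $n$ variables with nonempty bounded feasible set, safeguarded multipliers, and subproblems solved globally. If the radii at least triple at each iteration, the rule $\rho\ge\Delta^\alpha$ keeps the iterates bounded whenever $\alpha>2d(2d-1)^{n-1}+d$. Our main result is a lower bound: for every $d\ge2$, any exponent that works for all such problems exceeds the Bézout number $d^n$ by a factor exponential in $n$, as $n\to\infty$. For quadratic data it grows at least like $2.04^n$. The proof constructs real polynomial systems whose Łojasiewicz exponents at an isolated zero have the same growth. The exact base of the exponential remains open.

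**Key words:** Nonlinear programming, Augmented Lagrangian method, trust regions, greediness, Łojasiewicz exponent.

## 1 Introduction

Penalty and Augmented Lagrangian methods replace a constrained problem by subproblems in which infeasibility is allowed at a price. If the objective function falls faster than this price rises, the solution of a subproblem may lie very far from the feasible set. This behavior was called *greediness* in [8]. One remedy, due to Birgin, Castelani, Martinez and Martínez [3], confines the $k$-th subproblem to a box of radius $\Delta_k$ around a reference point. The box is called an *outer trust region* (OTR).

It is proved in [3] that this modification preserves the convergence properties of the methods of [1, 5]. Theorem 3.1 of [3] assumes that the iterates are bounded. Theorem 4.1 of [3], on convergence to global minimizers, assumes that the lower-level set is bounded. Both use the rule

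$$\Delta_k\ge\beta_2\rho_k, \tag{1}$$

where $\rho_k$ is the penalty parameter and $\beta_2>0$. In both theorems, therefore, escape to infinity is excluded by hypothesis, and the trust region plays no part in preventing it.

The natural improvement would be to assume only that the *feasible* set is bounded. Then the penalty parameter has to be large in comparison with the radius, which is the opposite of (1). We ask how large. Let $\kappa(n,d)$ be the infimum of the exponents $\alpha$ for which $\rho_k\ge\Delta_k^\alpha$ guarantees bounded iterates on all polynomial problems of degree at most $d$ in $n$ variables with nonempty bounded feasible set. Here the multipliers are bounded, the subproblems are solved globally, and the radii at least triple at each iteration. We prove the following.

1. **Lower bound.** For every $d\ge2$ there are $a_d>0$ and $b_d>d$ such that $\kappa(n,d)\ge a_db_d^{\,n}$ for all $n\ge3$. One may take $b_2>2.04$ and $b_d\ge3^{1/7}(d-2)$, where $3^{1/7}>1.169$. The examples have a convex objective function, satisfy the linear independence constraint qualification at all feasible points, and have a unique, nondegenerate solution.

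2. **Upper bound.** We have $\kappa(n,d)\le2d(2d-1)^{n-1}+d$. For fixed $n\ge3$, $\kappa(n,d)$ has exact order $d^n$ as $d\to\infty$.

3. **Universal schedules.** A schedule whose radii at least triple at each iteration works for all degrees and dimensions if and only if $\log\rho_k/\log\Delta_k\to\infty$. Under (1), the global method of [3] diverges already on a problem with quadratic data.

The first item is the main contribution, and it rests on a result about polynomial systems. Suppose that a polynomial map $G$ of degree at most $d$ in $n$ variables has an isolated zero at the origin. Its *Łojasiewicz exponent* is the least $\gamma$ such that $\|G(x)\|\ge c\|x\|^\gamma$ near the origin for some $c>0$. Over the complex numbers, Bézout's theorem gives $\gamma\le d^n$. This value is attained by the classical chain $x_2-x_1^d,\dots,x_n-x_{n-1}^d,x_n^d$.

Over the reals the known upper bounds are larger. Kollár [14] proved

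$$\gamma\le\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n, \tag{2}$$

and a theorem of Gwoździewicz [11] gives $\gamma\le((2d-1)^n+1)/2$. Bounds at infinity appear in [10, 14]. Extensions to nonisolated zeros and to error bounds in optimization appear in [2, 15, 16]. The best examples we know of in this literature have exponent $d^n$. We show that an exponential factor in (2) is unavoidable, in every degree $d\ge2$. For instance, we give 18 quadratic equations in 20 variables whose exponent is at least $\frac98\,2^{20}$.

The construction uses the classical chain and a familiar fact of Hermite–Padé approximation: a linear combination of $N$ functions, with polynomial coefficients of degree $d$, can vanish to order about $Nd$. We apply this fact to the powers of an algebraic function of degree $N$ that is not a variable of the system. A sum of squares makes its small value visible to the real solutions. In a related direction, Ottaviani and Shapiro conjectured that $d^n$ bounds the *number* of isolated real zeros [17]. We recall that a quadratic counterexample to that conjecture has been announced, although we cannot supply a reference. It suggested the idea of letting $N$ equations take turns at being the degenerate one.

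Complexity analyses of safeguarded Augmented Lagrangian methods, such as [4, 6], count iterations in terms of the tolerances. We know of no earlier quantitative study of the relation between the penalty parameter and the outer radius.

Section 2 states the algorithm and defines $\kappa(n,d)$. Section 3 proves the upper bound. The polynomial systems are built in Section 4, which can be read independently. Section 5 turns them into optimization problems and proves the lower bound. Section 6 gives conclusions and open questions.

**Notation**

We write $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part of $v$. The degree of a polynomial map is the largest total degree of its components. Constants in $O(\cdot)$ may depend on the polynomials under consideration.

## 2 Algorithm

We study problems of the form

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0,\ x\in\Omega, \tag{3}$$

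where $\Omega\subset\mathbb R^n$ is a closed box whose bounds may be infinite. Two assumptions will be used.

**Assumption P1.** The function $f$ and the components of $h$ and $g$ are real polynomials of degree at most $d$, where $d\ge2$.

**Assumption P2.** The feasible set of (3) is nonempty and bounded.

The infeasibility measure and the Powell–Hestenes–Rockafellar Augmented Lagrangian are

$$\Phi(x)=\|h(x)\|^2+\|g(x)_+\|^2,$$

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\Big(\|h(x)+\lambda/\rho\|^2+\|(g(x)+\mu/\rho)_+\|^2\Big).$$

**Algorithm 2.1**

Let $x^0\in\Omega$, $\rho_{\min}>0$ and $\lambda_{\max}>0$ be given, together with tolerances $\varepsilon_k\ge0$ that tend to zero.

**Step 1.** *Initialization.* Start with $k=1$.

**Step 2.** *Define the subproblem.* Choose a reference point $\bar x^{k-1}\in\{x^0,\dots,x^{k-1}\}$, a finite radius $\Delta_k>0$ and a penalty parameter $\rho_k\ge\rho_{\min}$. Choose multipliers $\lambda^k$ and $\mu^k\ge0$ with $\|(\lambda^k,\mu^k)\|\le\lambda_{\max}$. Put

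$$B_k=\{x\in\mathbb R^n\mid\|x-\bar x^{k-1}\|_\infty\le\Delta_k\}.$$

**Step 3.** *Compute the iterate.* Find $x^k\in\Omega\cap B_k$ such that

$$L_{\rho_k}(x^k,\lambda^k,\mu^k)\le L_{\rho_k}(x,\lambda^k,\mu^k)+\varepsilon_k\quad\text{for all }x\in\Omega\cap B_k. \tag{4}$$

Increase $k$ by one and return to Step 2.

**Remarks**

1. The choices at Step 2 are arbitrary and may depend on the whole history. Our lower bounds therefore cover all rules for the reference point and the safeguarded multipliers.

2. Algorithm 4.1 of [3], started in $\Omega$, with $P_k=\mathbb R^n$, vanishing tolerances and finite radii, is a particular case. Its rules imply (1) for $k\ge2$. They also imply $\Delta_k\to\infty$, as shown in the proof of Theorem 4.1 of [3].

**Definition 2.1.** An exponent $\alpha>0$ is *safe* for $(n,d)$ if the following holds for every problem satisfying P1 and P2: all sequences generated by Algorithm 2.1 with

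$$\Delta_{k+1}\ge3\Delta_k\quad\text{and}\quad\rho_k\ge\Delta_k^\alpha\quad\text{for all }k$$

are bounded. The *greediness exponent* $\kappa(n,d)$ is the infimum of the safe exponents.

The factor 3 makes the boxes eventually cover any given point, however the reference point moves. Our divergence theorem will need only $\Delta_k\to\infty$.

The next lemma removes the multipliers from the analysis.

**Lemma 2.1.** *For all $k\ge1$ and $x\in\Omega\cap B_k$,*

$$f(x^k)+\frac{\rho_k}4\Phi(x^k)\le f(x)+\rho_k\Phi(x)+\frac{3\lambda_{\max}^2}{2\rho_k}+\varepsilon_k. \tag{5}$$

*Proof.* At every point, the vector $(h+\lambda^k/\rho_k,(g+\mu^k/\rho_k)_+)$ is within distance $\lambda_{\max}/\rho_k$ of $(h,g_+)$. Its squared norm therefore lies between $\frac12\Phi-\lambda_{\max}^2/\rho_k^2$ and $2\Phi+2\lambda_{\max}^2/\rho_k^2$. Use the first bound on the left of (4) and the second on the right. □

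## 3 Convergence

Here we show that safe exponents exist. Put

$$D=2d(2d-1)^{n-1}.$$

Lemma 3.1 is a Łojasiewicz inequality at infinity, of the kind proved in [10, 14]. Its argument is standard, and we include it to cover inequality constraints and the set $\Omega$.

**Lemma 3.1.** *Under P1 and P2, there are $c,r_0>0$ such that $\Phi(x)\ge c\|x\|_\infty^{-D}$ for all $x\in\Omega$ with $\|x\|_\infty\ge r_0$.*

*Proof.* Appending the finite bounds of $\Omega$ to $g$ does not change $\Phi$ on $\Omega$, so we may assume that $\Omega=\mathbb R^n$. By P2,

$$\varphi(r)=\min\{\Phi(x)\mid\|x\|_\infty=r\}$$

is positive for large $r$. Choose a minimizer $x(r)$ that depends semialgebraically on $r$ [7]. For large $r$ it is analytic, and the sets

$$\{i\mid x_i(r)=r\},\qquad\{i\mid x_i(r)=-r\},\qquad I=\{j\mid g_j(x(r))>0\}$$

are constant. If $\varphi$ is eventually constant there is nothing to prove, so assume that it is not.

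Let $y\in\mathbb R^s$, $s\le n-1$, collect the coordinates different from $\pm r$. Let $\Psi(r,y)$ be the polynomial obtained from $\|h\|^2+\sum_{j\in I}g_j^2$ by substituting the corresponding values $\pm r$ for the other coordinates. It has degree at most $2d$. Since $\Phi$ is continuously differentiable,

$$\varphi(r)=\Psi(r,y(r)),\qquad\nabla_y\Psi(r,y(r))=0.$$

Let $Z\subset\mathbb C^{1+s}$ be an irreducible component of $\{\nabla_y\Psi=0\}$ that contains this arc, with $Z=\mathbb C$ if $s=0$. We use Bézout's inequality [12]: the sum of the degrees of the irreducible components of an intersection is at most the product of the degrees of the intersected varieties. It gives $\deg Z\le(2d-1)^s$.

On the regular part of $Z$, the differential of $\Psi$ is a multiple of that of $r$. Hence the image of $Z$ under $(r,\Psi)$ is an irreducible plane curve $P(r,v)=0$, with at most finitely many points removed. We take $P$ irreducible.

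For generic $v_0$, the polynomial $P(\cdot,v_0)$ has $\deg_rP$ distinct roots. They are exactly the values of $r$ on $Z\cap\{\Psi=v_0\}$. Since these values are finite in number, $r$ is constant on each irreducible component of that intersection. There are at most $2d\deg Z\le D$ components, so $\deg_rP\le D$.

Write $P=\sum_jP_j(r)v^j$. Since $P$ is irreducible, $P(r,\varphi(r))=0$ and $\varphi(r)>0$, the polynomial $P_0$ is nonzero. For large $r$ with $\varphi(r)\le1$,

$$|P_0(r)|\le\varphi(r)\sum_{j\ge1}|P_j(r)|=O\big(r^D\varphi(r)\big).$$

The left side is bounded away from zero, which proves the lemma. □

The following theorem replaces boundedness of $\Omega$ in Theorem 4.1 of [3] by boundedness of the feasible set.

**Theorem 3.1.** *Assume P1 and P2. Let $\{x^k\}$ be generated by Algorithm 2.1 with $\Delta_{k+1}\ge3\Delta_k$ for all $k$ and $\rho_k/\Delta_k^{D+d}\to\infty$. Then $\{x^k\}$ is bounded and all its cluster points are global minimizers of (3). In particular, $\kappa(n,d)\le D+d$.*

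*Proof.* By induction,

$$\|x^k-x^0\|_\infty\le\Delta_1+\dots+\Delta_k\le\tfrac32\Delta_k.$$

Thus $\|\bar x^{k-1}-x^0\|_\infty\le\Delta_k/2$, and a fixed global minimizer $x^*$ belongs to $B_k$ for large $k$. By (5),

$$f(x^k)+\frac{\rho_k}4\Phi(x^k)\le f(x^*)+o(1). \tag{6}$$

Since $\|x^k\|_\infty=O(\Delta_k)$, we have $f(x^k)=O(\Delta_k^d)$. Therefore

$$\Phi(x^k)=O(\Delta_k^d/\rho_k)=o(\Delta_k^{-D}).$$

By Lemma 3.1, this forces $\|x^k\|_\infty<r_0$ for large $k$. Cluster points are feasible because $\Phi(x^k)\to0$, and they are optimal by (6). □

**Remark.** Suppose that $h=0$ has finitely many *complex* solutions. Then $\|h(x)\|\ge c\|x\|^{-d^n}$ for large $\|x\|$ and some $c>0$ [9, 13]. The proof above then gives boundedness for every $\alpha>2d^n+d$. Section 5 shows that no constant multiple of $d^n$ suffices for general real constraints.

## 4 Nearly satisfied constraints

Greediness is caused by points that satisfy the constraints very accurately and are far from all exact solutions. In this section we construct such points near an isolated zero. They will be sent to infinity in Section 5.

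### 4.1 Links

The equation $\eta=t^d$ turns a small number $t$ into a much smaller number $\eta$, which vanishes only if $t$ does. We shall use systems that do the same with auxiliary variables.

**Definition 4.1.** A *$d$-link of size $s$ and order $e$* is a real polynomial map $F(t,u,\eta)$ of degree at most $d$, with $t,\eta\in\mathbb R$ and $u\in\mathbb R^{s-1}$, that has the following properties.

**(L1)** The origin is an isolated real solution of $F(t,u,0)=0$.

**(L2)** There are real analytic functions $u(t),\eta(t)$, defined near zero and vanishing there, such that $F(t,u(t),\eta(t))=0$ and $\eta(t)=O(|t|^e)$.

The *elementary link* $\eta-t^d$ has size 1 and order $d$. For any link, put $x=(t,u)$ and $G(x)=F(t,u,0)$. Then $G$ has an isolated real zero at the origin, and (L2) gives

$$\|G(t,u(t))\|=O(|t|^e). \tag{7}$$

Since $\|(t,u(t))\|\ge|t|$, the Łojasiewicz exponent of $G$ is at least $e$. Our aim is to find links with $e>d^s$.

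**Lemma 4.1.** *If there are $d$-links of sizes $s,s'$ and orders $e,e'$, then there is a $d$-link of size $s+s'$ and order $ee'$.*

*Proof.* Take the map $\big(F(t,u,t'),F'(t',u',\eta)\big)$. At a real zero near the origin with $\eta=0$, property (L1) gives first $(t',u')=0$ and then $(t,u)=0$. For (L2), compose the two arcs. □

The next lemma contains the main device. Let $N\ge2$ be such that

$$K=(d-1)N$$

is even. Let $p(z)$ be a monic real polynomial of degree $N-1$ with $p(0)\ne0$. For small real $\xi$, let $\zeta=\zeta(\xi)$ be the real analytic solution of

$$\zeta\,p(\zeta)=\xi,\qquad\zeta(0)=0.$$

Note that $\zeta/\xi$ is analytic and nonzero at $\xi=0$.

The variables of our system will be a vector $v$ and two scalars $\xi,\eta$. The letter $z$ is only a formal indeterminate. We write $\mathfrak m$ for the ideal of real analytic germs in $(v,\xi,\eta)$ that vanish at the origin. Consider two polynomials in $z$.

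- The coefficients of $Q(z)$ are real polynomials in $(v,\xi)$ without constant term. Each monomial of $Q$, of degree $a$ in $z$ and degree $b$ in $(v,\xi)$, satisfies

$$b+\lfloor a/N\rfloor\le d. \tag{8}$$

- The polynomial $C(z)$ has degree less than $N$, and its coefficients are real linear forms in $(v,\xi)$.

Define

$$E(z)=Q(z)+z^KC(z)+z^{K-2}\xi^2-\eta.$$

Let $F(v,\xi,\eta)\in\mathbb R^N$ be the vector of coefficients of the remainder of $E(z)$ on division by $zp(z)-\xi$.

**Lemma 4.2.** *The map $F$ has the following properties.*

1. *It is a polynomial map of degree at most $d$.*

2. *There is a polynomial $H(z)$ with coefficients in $\mathfrak m$ such that, near the origin, $F=0$ is equivalent to the pair of conditions*

$$\eta=Q(\zeta)+\zeta^K\big(p(\zeta)^2+C(\zeta)\big), \tag{9}$$

$$Q(z)+z^KC(z)\equiv\eta+\xi H(z)\pmod{p(z)}. \tag{10}$$

3. *Suppose that $Q(\zeta)\ge0$ for all real $(v,\xi)$ near the origin. Then every real solution of $F(v,\xi,0)=0$ near the origin satisfies $\xi=0$ and $Q(0)=0$.*

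*Proof.* Repeated division gives

$$z^a=\sum_{j=0}^{\lfloor a/N\rfloor}c_j(z)\,(zp(z))^j,\qquad\deg c_j<N.$$

The remainder of $z^a$ is therefore $\sum_jc_j(z)\xi^j$, which has degree at most $\lfloor a/N\rfloor$ in $\xi$. By (8), the contribution of $Q$ to $F$ has degree at most $d$. The same holds for the other terms of $E$, because

$$1+\lfloor(K+N-1)/N\rfloor=d,\qquad2+\lfloor(K-2)/N\rfloor\le d.$$

This proves the first statement.

Write $E=\bar E+(zp-\xi)H_0$, where $\bar E$ is the remainder. The polynomial $E$ vanishes when $(v,\xi,\eta)=0$, so the coefficients of $H_0$ belong to $\mathfrak m$.

We have $\deg\bar E\le\deg p$, and $p(\zeta)\ne0$ near the origin. Hence $\bar E=0$ if and only if $\bar E(\zeta)=0$ and $p$ divides $\bar E$. The first condition is (9), since $\bar E(\zeta)=E(\zeta)$ and $\xi=\zeta p(\zeta)$. Since $\bar E\equiv E+\xi H_0\pmod p$, the second is (10) with $H=-H_0-z^{K-2}\xi$.

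Finally, $p(\zeta)^2+C(\zeta)>0$ near the origin, and $K$ is even. Under the hypothesis of the third statement, both terms on the right of (9) are nonnegative. If $\eta=0$, both vanish. This gives $\zeta=0$, $\xi=0$ and $Q(0)=0$. □

When $Q(\zeta)=0$, equation (9) makes $\eta$ of order $\xi^{(d-1)N}$, whereas an elementary link gives only $\xi^d$. We now choose $Q$ and $C$ so that the $N-1$ equations in (10) also behave, almost all of them, like elementary links.

### 4.2 Two constructions

The first construction uses a polynomial $p$ with simple roots. It gives the better bound when $d$ is large.

**Lemma 4.3.** *For every odd $d\ge3$ and every $N\ge2$ there is a $d$-link of size $N+1$ and order*

$$\frac N2\,(d-1)^{N+1}.$$

*Proof.* Write $d=2m+1$, so that $K=2mN$. Take $v=(v_1,\dots,v_N)$ and $p(z)=\prod_{i=1}^{N-1}(z-i)$. Define $A(z)$ and $C(z)$, of degrees less than $N$, by the interpolation conditions

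$$A(i)=v_i^m,\qquad C(i)=-v_{i+1}/i^K\qquad(1\le i<N),$$

$$A(0)=v_N^m,\qquad C(0)=0.$$

Put $Q(z)=(A(z)-\xi)^2$. Its monomials have $b\le2m$ and $a\le2N-2$, so (8) holds. We claim that $F$ is the required link, with $t=v_1$ and $u=(v_2,\dots,v_N,\xi)$.

Evaluating (10) at the roots of $p$, we see that it is equivalent to

$$v_{i+1}=v_i^{2m}-\eta+\xi\theta_i\qquad(1\le i<N), \tag{11}$$

where $\theta_i=\xi-2v_i^m-H(i)\in\mathfrak m$.

*Property (L1).* Consider a real solution near the origin with $\eta=0$. By Lemma 4.2, $\xi=0$ and $Q(0)=v_N^{2m}=0$. Then (11) gives $v_{N-1}=\dots=v_1=0$.

*Property (L2).* Impose the additional equation $\xi=A(\zeta)$. The coefficients of $A$ lie in $\mathfrak m$, and $\zeta$ is an analytic multiple of $\xi$. The additional equation and (9) therefore take the form

$$\xi=v_N^m+\xi\theta_N,\qquad\eta=\zeta^K\big(p(\zeta)^2+C(\zeta)\big), \tag{12}$$

with $\theta_N\in\mathfrak m$.

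Equations (11) and (12) are $N+1$ analytic equations for the unknowns $\eta,v_2,\dots,v_N,\xi$. With the unknowns and their equations in this order, the Jacobian at the origin is triangular with unit diagonal. The implicit function theorem gives a real analytic solution depending on $t$ and vanishing at $t=0$.

Along this solution $\eta=O(|\xi|^K)$. Hence, as $t\to0$,

$$v_{i+1}=v_i^{2m}+o(1)\,\xi,\qquad\xi=v_N^m+o(1)\,\xi.$$

The second relation gives $\xi=O(|v_N|^m)$. If $\xi=O(|v_{i+1}|)$, the first gives $v_{i+1}=O(|v_i|^{2m})$, and so $\xi=O(|v_i|)$. By downward induction,

$$\xi=O\big(|t|^{m(2m)^{N-1}}\big).$$

Thus $\eta=O(|t|^e)$ with $e=2mN\cdot m(2m)^{N-1}=\frac N2(2m)^{N+1}$. □

The loss from $d$ to $d-1$ in Lemma 4.3 is too large in low degrees. It occurs because the terms of $Q$ of highest degree in $v$ acquire a factor $\xi$ in the division. The second construction keeps their degree in $z$ below $N$, at the cost of a bounded number of extra variables.

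**Lemma 4.4.** *Let $d\ge2$. Put $q=2$ if $d$ is even and $q=3$ if $d$ is odd. For every positive multiple $J$ of $q$ there is a $d$-link of size $J+q+2$ and order*

$$(d-1)(J+2)\,d^J.$$

*Proof.* Write $J=qM$ and $m=\lfloor d/2\rfloor$. Put

$$N=J+2,\qquad w=z+1,\qquad p(z)=w^{J+1}.$$

The number $K=(d-1)N$ is even for both parities of $d$. The vector $v$ of Lemma 4.2 consists of the variables $v_0,\dots,v_{J-1}$ and $y_0,\dots,y_q$. We also write $v_{-1}=\xi$, and we take $t=v_{J-1}$. There are $J+q+2$ variables besides $\eta$.

For $0\le l<q$ define

$$A_l=\sum_{i=0}^{M-1}v_{qi+l}^m\,w^i.$$

If $d$ is even, let $S_l=T_l=1$. If $d$ is odd, let

$$T_l=\sum_{i=0}^{M-1}v_{qi+l}\,w^i,\qquad S_l=T_l+p.$$

Regard all of these as polynomials in $z$, and put

$$Q=\sum_{l=0}^{q-1}w^l\,(zA_l-y_l)^2\,S_l.$$

Since $z$ is invertible modulo $p$, there is a unique $C$ of degree less than $N-1$ such that

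$$z^{K-2}C\equiv-\sum_{j=0}^{J-1}v_{j-1}w^j-y_qw^J\pmod p. \tag{13}$$

Its coefficients are linear forms in the variables.

*Condition (8).* If $d$ is even, the monomials of $Q$ have $b\le d$ and $a\le2M+1<N$. If $d$ is odd, those that come from $T_l$ have $b\le d$ and $a\le3M+1<N$. Those that come from $p$ have $b\le d-1$ and $a\le2M+N+1<2N$. So (8) holds in all cases.

*The equations in (10).* Consider

$$\widetilde Q=\sum_{l=0}^{q-1}w^lA_l^2T_l,$$

which has degree at most $J-1$ in $w$. Each term of its expansion is a power $w^j$ times a product of positive powers of $q$ variables $v_{j_1},\dots,v_{j_q}$, not necessarily distinct. The exponent $j$ is the mean of $j_1,\dots,j_q$.

For each $j<J$, exactly one term has all these indices equal to $j$, namely $v_j^dw^j$. Every other term with exponent $j$ contains a variable of index less than $j$, multiplied by at least one further variable. Hence the coefficient of $w^j$ in $\widetilde Q$ is $v_j^d$ plus an element of the ideal $(v_0,\dots,v_{j-1})\,\mathfrak m$.

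Modulo $p$, the difference $Q-z^2\widetilde Q$ has coefficients in $(y_0,\dots,y_{q-1})\,\mathfrak m$. Multiply (10) by the inverse of $z^2$ modulo $p$, use (13), and compare the coefficients of $1,w,\dots,w^J$. We find that (10) is equivalent to

$$v_{j-1}=v_j^d+\theta_j\quad(0\le j<J),\qquad y_q=\theta_J, \tag{14}$$

where

$$\theta_j\in\mathbb R\,\eta+(y_0,\dots,y_{q-1},v_{-1},v_0,\dots,v_{j-1})\,\mathfrak m\qquad(0\le j\le J). \tag{15}$$

*Property (L1).* Near the origin, $\zeta+1$ and all $S_l(\zeta)$ are close to 1, so $Q(\zeta)\ge0$. Consider a real solution near the origin with $\eta=0$. By Lemma 4.2,

$$\xi=0,\qquad Q(0)=\sum_{l<q}y_l^2S_l(0)=0.$$

Thus $y_0=\dots=y_{q-1}=0$. If $v_{-1}=\dots=v_{j-1}=0$, then $\theta_j=0$ by (15). So (14) gives successively $v_0=\dots=v_{J-1}=0$ and $y_q=0$.

*Property (L2).* Add to (14) the equations

$$y_l=\zeta A_l(\zeta)\quad(0\le l<q),\qquad\eta=\zeta^K\big(p(\zeta)^2+C(\zeta)\big). \tag{16}$$

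They imply $Q(\zeta)=0$ and (9). We now have $J+q+2$ analytic equations for the $J+q+2$ variables other than $t$.

The right sides in (16) have no linear part. The linear parts of those in (14) are multiples of $\eta$. So the Jacobian at the origin is nonsingular, and there is a real analytic solution depending on $t$ and vanishing at $t=0$.

Along this solution, (16) shows that $\eta$ and $y_0,\dots,y_{q-1}$ are all of the form $o(1)\,\xi$. By (14) and (15),

$$|v_{j-1}|\le|v_j|^d+o(1)\max_{-1\le i\le j-1}|v_i|\qquad(0\le j<J). \tag{17}$$

We claim that the maximum in (17) is $O(|v_{j-1}|)$ and that $v_{j-1}=O(|v_j|^d)$. The first assertion is trivial for $j=0$. For each $j$, the first assertion implies the second by (17), and the two together imply the first for $j+1$. The claim follows by induction.

Therefore $\xi=O(|t|^{d^J})$ and $\eta=O(|\xi|^K)=O(|t|^{Kd^J})$, as required. □

**Theorem 4.1.** *For every $d\ge2$ there are $c_d>0$ and $b_d>d$ such that, for every $n\ge1$, there is a $d$-link of size $n$ and order at least $c_db_d^{\,n}$. In particular, some real polynomial map of degree at most $d$ in $n$ variables has an isolated real zero with Łojasiewicz exponent at least $c_db_d^{\,n}$. The bases can be chosen so that*

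$$b_2>2.04,\qquad b_d\ge3^{1/7}(d-2),\qquad\inf_{d\ge2}\,b_d/d>1. \tag{18}$$

*Proof.* Given a $d$-link of size $s$ and order $e\ge1$, use Lemma 4.1 to join $\lfloor n/s\rfloor$ copies of it and $n-s\lfloor n/s\rfloor$ elementary links. The result has size $n$ and order at least $e^{-1}(e^{1/s})^n$. So $e^{1/s}$ is an admissible base.

For the link of Lemma 4.4,

$$\frac e{d^s}=\frac{(d-1)(J+2)}{d^{q+2}},$$

which exceeds 1 for large $J$. This gives a base greater than $d$. For $d=2$ and $J=44$ the base is $2(23/8)^{1/48}>2.04$.

For $d\ge3$, apply Lemma 4.3 with $N=6$ to the largest odd $d'\le d$. This gives the base $3^{1/7}(d'-1)\ge3^{1/7}(d-2)$. Let $b_d$ be the larger of the bases obtained. Then $b_d/d>1$ for each $d$, and $\liminf_{d\to\infty}b_d/d\ge3^{1/7}$. This proves the last inequality in (18). □

**Remarks**

1. Lemma 4.4 with $d=2$ and $J=16$ gives 18 quadratic equations in 20 variables, with exponent at least $18\cdot2^{16}=\frac98\,2^{20}$.

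2. Lemma 4.3 with $N=3$ gives three equations in four variables, with exponent at least $\frac32(d-1)^4$. This exceeds $d^4$ for odd $d\ge11$. For $n=4$ the upper bound (2) is $3d^4$, so the two bounds differ asymptotically by a factor of 2.

## 5 Greediness

### 5.1 Examples

Fix a $d$-link of size $s$ and order $e$, and let $x=(t,u)$ and $G(x)=F(t,u,0)$. Choose $\delta\in(0,1/2)$ so small that, on the cube $X=[-\delta,\delta]^s$, the only zero of $G$ is the origin and $\|G\|_\infty<1/2$.

**Problem A** (for $d\ge3$, with $s+1$ variables). Put $W(y,x)=1-y^{d-2}t$.

$$\begin{array}{rl}\text{Minimize}&\|x\|^2-y\\ \text{subject to}&(y-1)\,W(y,x)\le0,\\&-W(y,x)\le G_i(x)\le W(y,x)\quad\text{for all }i,\\&(y,x)\in\Omega=[0,\infty)\times X.\end{array}$$

**Problem B** (for $d=2$, with $s+2$ variables).

$$\begin{array}{rl}\text{Minimize}&\|x\|^2-y\\ \text{subject to}&\omega-1+yt=0,\qquad(y-1)\,\omega\le0,\\&-\omega\le G_i(x)\le\omega\quad\text{for all }i,\\&(y,x,\omega)\in\Omega=[0,\infty)\times X\times[-2,2].\end{array}$$

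Both problems satisfy P1. The next lemma shows that they satisfy P2 and have no degeneracy on the feasible set.

**Lemma 5.1.** *The feasible set of Problem A is the box $[0,1]\times X$. That of Problem B is the graph of $\omega=1-yt$ over this box. In both problems the gradients of the active constraints, including bounds, are linearly independent at every feasible point. The unique solution has $y=1$ and $x=0$. It satisfies strict complementarity and the second-order sufficient condition.*

*Proof.* Consider Problem A. On $[0,1]\times X$ we have $W>1/2$. So all constraints hold there, and those that involve $G$ are inactive. A feasible point with $y>1$ would have $W\le0$. This forces $G(x)=0$, hence $x=0$ and $W=1$, a contradiction.

Apart from the bounds, only the first constraint can be active. This happens when $y=1$, where its gradient is $(W,0)$. Linear independence follows.

The unique minimizer on the box is $(1,0)$. No bound is active there, and the multiplier of the first constraint is 1. On the tangent space, where the $y$-component vanishes, the Hessian of the Lagrangian is $2I$.

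The same argument applies to Problem B, with $\omega$ in place of $W$. The bounds on $\omega$ are inactive at feasible points. The equality is the only active constraint whose gradient has a nonzero $\omega$-component, and its multiplier at the solution is zero. A tangent vector at the solution has zero $y$-component and is determined by its $x$-component $\dot x$. The Hessian form on it is $2\|\dot x\|^2$. □

In the next theorem, $f_k$ denotes the objective value at the $k$-th iterate. Put

$$\sigma=2(d-2)e+1\ \text{ for Problem A},\qquad\sigma=2e+1\ \text{ for Problem B}.$$

**Theorem 5.1.** *Apply Algorithm 2.1 to Problem A or B, with any initial point in $\Omega$ and any admissible choices at Step 2. Suppose that $\Delta_k\to\infty$ and $\rho_k/\Delta_k^\sigma\to0$ along an infinite set of indices $\mathcal K$. Then $f_k\to-\infty$ along $\mathcal K$. In particular, the iterates are unbounded.*

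*Proof.* For large $y$, put $t=y^{-(d-2)}$ in Problem A. In Problem B, put $t=1/y$ and $\omega=0$. In both cases let $x=(t,u(t))$, with $u(t)$ as in (L2). This defines a point $\gamma(y)$, which belongs to $\Omega$ for large $y$.

At this point $W=0$ in Problem A, and $\omega=1-yt=0$ in Problem B. So only the constraints that involve $G$ can be violated. By (7),

$$\Phi(\gamma(y))=\|G(t,u(t))\|^2=O(y^{1-\sigma}),\qquad f(\gamma(y))=-y+o(1).$$

Let $\bar y\ge0$ be the $y$-coordinate of the reference point at iteration $k$, and take $y=\bar y+\Delta_k$. The other coordinates are bounded on $\Omega$, so $\gamma(y)\in\Omega\cap B_k$ for large $k\in\mathcal K$. Since $y\ge\Delta_k$, inequality (5) gives

$$f_k\le-\Delta_k+O\big(\rho_k\Delta_k^{1-\sigma}\big)+O(1)=-(1-o(1))\,\Delta_k.\qquad\square$$

**Remark.** Since $\sigma>1$, rule (1) and $\Delta_k\to\infty$ imply $\rho_k/\Delta_k^\sigma\to0$ along the whole sequence. Hence, on these problems, the sequences of Algorithm 4.1 of [3] described in Section 2 have no cluster points. Boundedness of the feasible set does not guarantee bounded iterates for that algorithm, even with quadratic data and the regularity of Lemma 5.1. This does not contradict the theorems of [3], whose boundedness hypotheses fail here.

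### 5.2 The greediness exponent

We can now combine the upper bound with the examples.

**Theorem 5.2.** *Let $d\ge2$, and let $b_d>d$ be the base of Theorem 4.1, chosen to satisfy (18). There is $a_d>0$ such that, for all $n\ge3$,*

$$a_d\,b_d^{\,n}\le\kappa(n,d)\le2d(2d-1)^{n-1}+d.$$

*Moreover, $\kappa(n,d)\ge2(d-2)d^{n-1}$. Thus, for fixed $n\ge3$, $\kappa(n,d)=\Theta(d^n)$ as $d\to\infty$.*

*Proof.* The upper bound is Theorem 3.1.

Suppose that Problem A or B has $n$ variables, and let $0<\alpha<\sigma$. Run Algorithm 2.1 with $\Delta_k=3^k$ and $\rho_k=\Delta_k^\alpha$. The subproblems have solutions, because their feasible sets are nonempty and compact. By Theorem 5.1 the iterates are unbounded, so $\alpha$ is not safe. Hence $\kappa(n,d)\ge\sigma$.

For $d\ge3$, use Problem A with the link of size $n-1$ from Theorem 4.1. This gives $\kappa(n,d)\ge2(d-2)c_db_d^{\,n-1}$. For $d=2$, use Problem B with the link of size $n-2$. This gives $\kappa(n,2)\ge2c_2b_2^{\,n-2}$.

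The last lower bound is trivial for $d=2$. For $d\ge3$ it follows from Problem A with a chain of $n-1$ elementary links. □

If the degree and the dimension are not known in advance, the admissible schedules can be described exactly.

**Corollary 5.1.** *Fix sequences $\Delta_k>0$ and $\rho_k\ge\rho_{\min}$ with $\Delta_{k+1}\ge3\Delta_k$. The following statements are equivalent.*

1. *For every polynomial problem satisfying P2, all sequences generated by Algorithm 2.1 with these parameters are bounded, and their cluster points are global minimizers.*
2. *For every problem with quadratic data satisfying P2, all such sequences are bounded.*
3. *$\log\rho_k/\log\Delta_k\to\infty$.*

*Proof.* The third statement implies the first by Theorem 3.1, and the first implies the second. If the third fails, there is $\alpha>0$ such that $\rho_k\le\Delta_k^\alpha$ for infinitely many $k$. Choose an instance of Problem B with $\sigma>\alpha$. By Theorem 5.1, the second statement fails. □

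## 6 Conclusions

On polynomial problems with nonempty bounded feasible set, an outer trust region can keep the iterates of a global Augmented Lagrangian method bounded. For this, the radius must grow very slowly in comparison with the penalty parameter. In the worst case, a power rule $\Delta=\rho^\theta$ with $\Delta\to\infty$ needs $\theta$ to be exponentially smaller than $d^{-n}$ as $n$ grows. The examples are regular at all feasible points and have a convex objective function. They concern globally solved subproblems, and they do not predict the typical behavior of a local solver.

The same construction shows that the Bézout number does not bound real Łojasiewicz exponents, even up to a subexponential factor, in any degree $d\ge2$.

We have not determined the exact exponential growth rate of $\kappa(n,d)$ in $n$. For quadratic data it lies between $2.04$ and $3$. For large $d$ it lies between about $1.17d$ and $2d$. Closing these gaps is open. We also do not know whether a real system in three variables can have an isolated zero with exponent greater than $d^3$.
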